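\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ker}{\mathsf{K}}
\newcommand{\Sym}{\mathfrak{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Reconstructing a neuronal network with community structure\\ from its synchronous firing statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the spiking model of Coelho, Figueiredo, Iacobelli, Ost and Pinto, in which $n$ neurons in $k$ communities interact through a dense, directed, signed stochastic block model with weights of order $1/n$. We ask whether the individual synapses can be recovered from $T=n^{\tau}$ independent snapshots of the stationary activity. We assume that $k\ge2$ is fixed, that the parameters and community labels are known, that edge and sign probabilities lie in $(0,1)$, and that the $k\times k$ matrix of mean weights is invertible. Under the standing weak-coupling condition of the model, we prove that:
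(i) for $\tau<3+1/k$, no estimator asymptotically beats the expected interaction matrix in mean square, whereas for $\tau>3+1/k$ all outgoing synapses of all but $o(n)$ neurons can be recovered exactly;
(ii) the critical exponent for recovering the whole network is $\min\{4,\,3+3/k\}$.
The lower bounds hold for all estimators. The upper bounds are attained by an exhaustive search that uses only the empirical firing rates and the synchronous covariance matrix. Thus these statistics determine the direction and sign of every synapse, and the number of communities determines how much data is needed.
\end{abstract}

\section{Introduction}

\subsection{Model and problem statement}

In the neuron-firing model with communities (NFC) of Coelho, Figueiredo, Iacobelli, Ost and Pinto \cite{CFIOP}, a random $n\times n$ matrix $A$ lists the synapses. Its entry $A_{hi}$ is the weight from neuron $h$ to neuron $i$. It is zero, or positive or negative of order $1/n$, with a law that depends on the communities of $h$ and $i$. Given $A$ and the spikes $X_{t-1}\in\{0,1\}^n$, the neurons fire independently at time $t$, with probabilities
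\[
\phi(X_{t-1})=\lambda\one+A^\top X_{t-1}.
\]

It is shown in \cite{CFIOP} that the vector $m$ of firing rates and the synchronous covariance matrix $\Sigma$ are deterministic to leading order, with a block structure. Individual synapses are visible at that order only in lagged covariances. A recording whose frames are far apart, compared with the memory of the network, gives no access to those covariances. It amounts to independent draws from the stationary law, which we call \emph{snapshots}.

There is reason to doubt that $(m,\Sigma)$ can reveal the wiring. The pair has $n(n+1)/2$ free entries against $n^2$ for $A$, and $\Sigma$ is symmetric while $A$ is not.

\emph{Problem statement.} Do the synchronous first and second order statistics determine the directed, signed network? How many snapshots does its reconstruction require, and can statistics of higher order reduce that number?

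\subsection{Overview of the main results}

Suppose that there are $k\ge2$ communities, that the labels and parameters are known, and that conditions (H1)--(H3) of Section \ref{sec:model} hold. With $T=n^\tau$ snapshots, we obtain the following picture.
\begin{center}
\begin{tabular}{ll}
$\tau>3$ & the rows of $A$ can be recovered up to their order;\\
$\tau<3+1/k$ & no estimator of $A$ asymptotically beats $\E A$ in mean square;\\
$\tau>3+1/k$ & all but $o(n)$ rows can be recovered, each in its place;\\
$\tau<\min\{4,3+3/k\}$ & exact recovery of $A$ is impossible;\\
$\tau>\min\{4,3+3/k\}$ & $A$ can be recovered exactly.
\end{tabular}
\end{center}
These are Theorems \ref{thm:almost}--\ref{thm:rows}. Our estimator depends only on the empirical versions of $m$ and $\Sigma$, so higher order statistics improve neither critical exponent.

The proof has two parts. First, the fluctuations of $\Sigma$ around its block limit contain the Gram matrix $Z^\top Z$ of a centered and rescaled version $Z$ of $A$. A real square matrix is determined by its Gram matrix only up to rotation. Here each entry takes three values, and we prove that this leaves only permutations of the rows, in a way that is stable under noise (Proposition \ref{prop:rigid}).

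Row $h$ lists the targets of neuron $h$, so it remains to decide which neuron owns each row. We attach to each neuron a \emph{signature} $f_i\in\R^{k+1}$, which encodes its firing rate and the total weight it receives from each community. Exchanging the rows of two neurons $\ell,\ell'$ of one community changes the stationary law by at most
\[
n^{-3}\|f_\ell-f_{\ell'}\|^2+n^{-4}
\]
in squared Hellinger distance, up to logarithms (Proposition \ref{prop:swap}). Hence $T\ll n^4$ snapshots resolve signatures only down to the scale $\varepsilon=(n^3/T)^{1/2}$. The signatures are spread over about $\sqrt n\,\varepsilon^{-k}$ cubes of that side. Most neurons are alone in their cube when this number exceeds $n$, and all of them are when it exceeds $n^2$. This gives the exponents $3+1/k$ and $3+3/k$. The term $n^{-4}$ gives the cap at $4$.

\subsection{Related work}

Guarantees for recovering interaction graphs in models of this kind usually rely on temporal order. Examples are \cite{DGLO} for chains with variable-length memory and \cite{DHS} for the voter model. The recent method of \cite{WM} uses high-frequency cross-correlations. Chevallier and Ost \cite{CO} recover the excitatory and inhibitory populations of a closely related model from its lag-one covariance. With independent samples, \cite{BRS} recovers the blocks of an Ising model whose couplings are deterministic.

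Closer to our question, Pernice and Rotter \cite{PR} use sparsity to resolve numerically the ambiguity in passing from covariances to connections. Dettmer, Nguyen and Berg \cite{DNB} infer an asymmetric Ising model from snapshots by mean-field expansions. Their couplings are real numbers, and they use three-point correlations because pairs give too few equations. Identifiability from a stationary covariance, for a given support graph, is studied in \cite{DHADH}. We are not aware of an earlier determination of the number of snapshots needed for a dense directed spiking network.

From \cite{CFIOP} we use the equations for $(m,\Sigma)$ and their block approximations. Several other ideas have precedents. A phase in which a discrete factor of extensive rank can be recovered from its noisy Gram matrix is described in \cite{BCKO}, on the basis of simulations and statistical physics. Lemma \ref{lem:span} is a robust relative of Odlyzko's theorem \cite{Od}, and orthogonal maps that nearly preserve a discrete cube are studied in \cite{AN}. Lemma \ref{lem:cubic} uses Maurey's sampling method. The distinction between $n$ and $n^2$ cubes is familiar from geometric planted matching \cite{KN,WWXY}. In our problem the points are generated by the unknown network and are observed through that same ill-conditioned matrix.

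\subsection{Outline of the paper}

Section \ref{sec:model} contains the model and auxiliary estimates. Section \ref{sec:main} defines the estimator and states the results. The upper bounds are proved in Appendices \ref{app:rows} and \ref{app:assign}, and the lower bounds in Appendix \ref{app:lower}. Appendix \ref{app:sign} studies the signatures, and Appendix \ref{app:aux} proves the auxiliary estimates.

\section{The NFC model}\label{sec:model}

\subsection{Definitions and assumptions}

Fix $k\ge2$ and a partition $C_1,\dots,C_k$ of $[n]$ with $|C_a|=\alpha_an$ and $\alpha_a>0$. Write $\sigma_i=a$ when $i\in C_a$. Put $(\mu_{ab},p_{ab})=(\mu_a,p_a)$ if $a=b$, and $(\mu_{ab},p_{ab})=(\mu_{\nsim},q)$ otherwise. The entries of $A$ are independent. For $h\in C_a$ and $i\in C_b$, the variable $nA_{hi}$ equals $\mu_{ab}$, $-\mu_{ab}$ or $0$ with probabilities $\beta p_{ab}$, $(1-\beta)p_{ab}$ and $1-p_{ab}$. Set
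\[
\mathcal W_{ab}=(2\beta-1)\mu_{ab}p_{ab},\qquad W=\mathcal W\diag(\alpha).
\]
The parameters do not depend on $n$, and we assume throughout that
\begin{itemize}
\item[(H1)] $M:=\max_a\sum_b\alpha_b\mu_{ab}p_{ab}<\min\{\lambda,1-\lambda\}$;
\item[(H2)] $\mu_{ab}>0$ and $p_{ab},\beta\in(0,1)$;
\item[(H3)] $\mathcal W$ is invertible.
\end{itemize}
Condition (H1) is the standing assumption of \cite{CFIOP}. Condition (H3) holds, for instance, if $\beta\neq1/2$ and $\mu_ap_a>\mu_{\nsim}q$ for all $a$.

Fix $\rho$ with $M<\rho<\min\{\lambda,1-\lambda\}$. We call $A$ \emph{admissible} if all row and column sums of $(|A_{hi}|)$ are at most $\rho$. By Hoeffding's inequality this fails with exponentially small probability, and on that event the data may be defined arbitrarily. For admissible $A$, the operator norm of $A$ is below $1/2$ and firing probabilities stay away from $0$ and $1$. Let $\Ker$ be the transition kernel and $\nu_A$ the stationary law. Coupling with common uniform variables shows that after $t$ steps the chain is within $n2^{-t}$ of $\nu_A$ in total variation. The mean and covariance of $\nu_A$ satisfy \cite[Section 2.2]{CFIOP}
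\begin{equation}\label{eq:stein}
m=\lambda\one+A^\top m,\qquad \Sigma=\diag\big(m_i(1-m_i)\big)+d_0(A^\top\Sigma A),
\end{equation}
where $d_0$ sets the diagonal to zero. We write $\mathcal S(A)=(m,\Sigma)$.

\medskip
\emph{General notation.} We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Pairs such as $\mathcal S(A)$ carry the Euclidean norm of all their entries. Row $h$ of a matrix $B$ is $B_h$, submatrices are $B_{IJ}$, $B_{I\cdot}$ and $B_{\cdot J}$, and $\Diag B=B-d_0(B)$. The positive constants $c,K$ do not depend on $n$ and may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one. The symbol $\tO(a_n)$ denotes a quantity bounded by $a_n(\log n)^K$, uniformly in all indices.

Let $U$ be the $n\times k$ matrix with columns $\one_{C_a}$, and $P$ the projection onto the orthogonal complement of these columns. Let $\bar m$ solve $\bar m=\lambda\one+(\E A)^\top\bar m$. Put $\bar v_i=\bar m_i(1-\bar m_i)=:\xi_{\sigma_i}$ and
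\[
\Psi=\sum_{t\ge1}W^t\diag(\xi_a/\alpha_a)(W^\top)^t,\qquad
\bar\Sigma=\diag(\bar v)+\tfrac1nU\Psi U^\top,\qquad D=\Sigma-\bar\Sigma .
\]
We also set
\[
Y=n(A-\E A),\quad Z=\diag(\bar v)^{1/2}Y,\quad y=Y^\top U,\quad w=Y^\top\bar m,\quad g=\tfrac1nY^\top w .
\]
Then $PA^\top=PY^\top/n$ and $AU=UW+YU/n$. The \emph{signature} of neuron $i$ is the row vector
\[
f_i=\big(w_i+g_i,\ y_i/\sqrt n\big)\in\R^{k+1}.
\]
Finally, $\Sym$ is the group of permutations preserving each community. For $\pi\in\Sym$, row $\pi(h)$ of the matrix $\pi A$ is $A_h$. Note that $\pi A$ has the same law as $A$.

\subsection{Auxiliary results}

We use three known inequalities. Let $\zeta$ have independent centered coordinates, whose laws belong to a fixed finite family of finitely supported, nonconstant laws. For every matrix $B$, vectors $z$ and $a$, and $t>0$,
\begin{align}
\PP\big(\|B\zeta-z\|\le c\|B\|_F\big)&\le2\exp\big(-c\|B\|_F^2/\|B\|^2\big),\label{eq:ball}\\
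\sup_{x}\PP\big(|a\cdot\zeta-x|\le t\big)&\le Kt\Big(\sum_j\min\{a_j^2,t^2\}\Big)^{-1/2}.\label{eq:KR}
\end{align}
These are \cite[Corollary 2.4]{RV} and the Kolmogorov--Rogozin inequality \cite{Ro}. The third is hypercontractivity \cite[Chapter 10]{OD}: a polynomial $Q(\zeta)$ of bounded degree is $\tO(\|Q\|_{L^2})$ with probability at least $1-n^{-10}$.

\begin{lemma}\label{lem:matrix}
Let $\mathfrak h(s)=s\log(en/s)$. W.h.p., the matrix $Z$, and likewise $Y$, satisfies:
\begin{itemize}
\item[(a)] $\|Z_{IJ}\|^2\le K(\mathfrak h(|I|)+\mathfrak h(|J|))$ for all $I,J$; in particular $\|Z\|\le K\sqrt n$;
\item[(b)] $\|Z^\top x\|\ge c\sqrt n\|x\|$ for all $x$ with at most $cn$ nonzero entries;
\item[(c)] for any given sequence $\eta\ge n^{-1/2}$, at most $K\eta n$ singular values are below $\eta\sqrt n$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:expand}
W.h.p.\ the following hold.
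\begin{itemize}
\item[(a)] $m_i-\bar m_i$ and $D_{ii}$ are $\tO(n^{-1/2})$, and $D_{ij}=\tO(n^{-3/2})$ for $i\ne j$. So $\|D\|=\tO(n^{-1/2})$.
\item[(b)] The entries of $y$ and $YU$ are $\tO(\sqrt n)$. Those of $Y^\top\diag(\one_{C_a})y$ and $Y^\top\diag(\one_{C_a})YU$ are $\tO(n)$.
\item[(c)] $n(m_i-\bar m_i)=w_i+g_i+b_{\sigma_i}+\tO(n^{-1/2})$, where $g_i$ and the random numbers $b_a$ are $\tO(1)$.
\item[(d)] $\big(nm_i,\sqrt n(\Sigma U)_i\big)=f_iL_{\sigma_i}+b'_{\sigma_i}+\tO(n^{-1/2})$, for random vectors $b'_a$ and deterministic matrices $L_a$ with $\|L_a\|+\|L_a^{-1}\|\le K$.
\item[(e)] $\|YPY^\top DY\|_{\max}=\tO(\sqrt n)$.
\end{itemize}
\end{lemma}

Let $X^{(1)},\dots,X^{(T)}$ be independent with law $\nu_A$, where $T=\lceil n^\tau\rceil$. We write $\PP_A$ for their law given $A$. Let $\widehat{\mathcal S}=(\hat m,\hat\Sigma)$ be their empirical mean and covariance, both normalized by $T$.

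\begin{lemma}\label{lem:sample}
Let $A$ be admissible and $X\sim\nu_A$. For all vectors $a$ and matrices $B$,
\[
\Var(a\cdot X)\le K\|a\|^2,\qquad \Var\big((X-m)^\top B(X-m)\big)\le K\|B\|_F^2 .
\]
There is an event $\Omega$ with $\PP_A(\Omega^c)\le n/\sqrt T$ such that, for every unit vector $u\in\R^n\times\R^{n\times n}$ and every $1\le x\le T/n^2$,
\[
\PP_A\big(\Omega\cap\{|\langle u,\widehat{\mathcal S}-\mathcal S(A)\rangle|>K\sqrt{x/T}\}\big)\le2e^{-x}.
\]
\end{lemma}

\section{Reconstruction from snapshots}\label{sec:main}

\subsection{The estimator}

For $h\in C_a$ and $i\in C_b$, the entry $Z_{hi}$ ranges over the three-point set
\[
\mathcal A_{ab}=\sqrt{\xi_a}\,\big(\{-\mu_{ab},0,\mu_{ab}\}-\mathcal W_{ab}\big),
\]
which does not contain $0$. Let $\mathcal A$ be the union of these sets, $\mathcal D=\mathcal A-\mathcal A$, and $I_0=\{1,\dots,\lceil n/\sqrt{\log n}\rceil\}$. A possible value $Z'$ of $Z$ is \emph{regular} if it satisfies (a) and (b) of Lemma \ref{lem:matrix} and the following two conditions.
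\begin{itemize}
\item[(R1)] $\|(Z'_{\cdot I_0})^\top x\|\ge n\exp(-(\log n)^{2/3})$ for all $x\in\mathcal D^n$ with at least $n/\log n$ nonzero entries.
\item[(R2)] $\|Z'U\|_{\max}\le n^{0.6}$, $\|Z'^\top U\|_{\max}\le n^{0.6}$ and $\|Z'^\top Z'U\|_{\max}\le n^{1.1}$.
\end{itemize}
The corresponding matrices $A'$ and $Y'$ are also called regular. Regularity is preserved by $\Sym$. Define
\[
G(A')=PY'^\top\bar\Sigma Y'P,\qquad
\hat G=n^2P\big(d_0(\hat\Sigma)+\E\Diag(A^\top\bar\Sigma A)\big)P .
\]
The estimator is computed in two steps, with ties and undefined cases settled arbitrarily.
\begin{enumerate}
\item Let $\hat B$ minimize $\|\hat G-G(A')\|_F$ over regular $A'$.
\item Let $\hat A$ minimize $\|\widehat{\mathcal S}-\mathcal S(A')\|$ over $A'\in\{\pi\hat B:\pi\in\Sym\}$.
\end{enumerate}

\subsection{Main results}

In the following statements $k\ge2$, conditions (H1)--(H3) hold, and $T=\lceil n^\tau\rceil$ with $\tau$ fixed. Estimators may use the parameters and the labels. Probabilities refer jointly to the network and the snapshots.

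\begin{theorem}\label{thm:almost}
(i) If $\tau>3+1/k$, there is $\delta>0$ such that w.h.p.\ $\hat A_h=A_h$ for all but at most $n^{1-\delta}$ neurons $h$.

(ii) If $\tau<3+1/k$, every estimator $\check A$ satisfies
\[
\liminf_{n\to\infty}\frac{\E\|\check A-A\|_F^2}{\E\|\E A-A\|_F^2}\ge1 .
\]
\end{theorem}

\begin{theorem}\label{thm:exact}
(i) If $\tau>\min\{4,3+3/k\}$, then $\PP(\hat A=A)\to1$.

(ii) If $\tau<\min\{4,3+3/k\}$, then $\PP(\check A=A)\to0$ for every estimator $\check A$.
\end{theorem}

The first step of the estimator succeeds below both thresholds.

\begin{theorem}\label{thm:rows}
If $\tau>3$, then w.h.p.\ $\hat B=\pi A$ for some $\pi\in\Sym$.
\end{theorem}

For $3<\tau<3+1/k$, one can therefore list the targets of every neuron and still be unable to say whose list is whose. Theorem \ref{thm:rows} rests on the following property of Gram matrices. Let $N(Z')$ be the least number of entries in which $\pi Z'$ differs from $Z$, over $\pi\in\Sym$.

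\begin{proposition}\label{prop:rigid}
For every $\delta>0$, w.h.p.\ all regular $Z'$ satisfy
\[
\|Z'^\top Z'-Z^\top Z\|_F^2\ge n^{1-2\delta}N(Z').
\]
\end{proposition}

The lower bounds rest on an estimate for the full stationary law. Write $\mathsf H(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|$ for the Hellinger distance.

\begin{proposition}\label{prop:swap}
W.h.p., for every transposition $\pi=(\ell\ \ell')\in\Sym$,
\[
\mathsf H(\nu_A,\nu_{\pi A})^2=\tO\big(n^{-3}\|f_\ell-f_{\ell'}\|^2+n^{-4}\big).
\]
\end{proposition}

\subsection{Consequences for identifiability}

The upper bounds use the sample only through bounds on $\widehat{\mathcal S}-\mathcal S(A)$, so they also apply when this difference is zero. Hence \emph{the map $A\mapsto(m,\Sigma)$ is injective on a set of probability tending to one}. The count of parameters in the introduction is no obstruction, because the weights take finitely many known values.

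The labels can often be dispensed with. By (H3), the matrix $\Psi$ is positive definite, so its rows are distinct. For $\tau>3$, Lemmas \ref{lem:expand} and \ref{lem:sample} give $n\hat\Sigma_{ij}=\Psi_{\sigma_i\sigma_j}+o(1)$ uniformly over $i\ne j$, which reveals the partition. This is all that the estimator needs, provided every relabeling of the communities that preserves $\Psi$ also preserves the parameters.

We make no claim at the critical exponents themselves. Both steps of the estimator are exhaustive searches, and we do not know whether the exponents can be reached in polynomial time.

\appendix

\section{Recovering the rows up to their order}\label{app:rows}

\subsection{Three lemmas}

\begin{lemma}\label{lem:regular}
W.h.p.\ $Z$ is regular, and $\|(Z_{\cdot J^c})^\top x\|\ge c\sqrt n\|x\|$ for all $x\in\mathcal D^n$ and all $J$ with $|J|\le cn$.
\end{lemma}

\begin{proof}
Condition (R2) follows from Lemma \ref{lem:expand}(b). Let $x\in\mathcal D^n$ have $s$ nonzero entries, and let $t\ge1$. The coordinates of $Z^\top x$ are independent. By \eqref{eq:KR}, the probability that at least half of $r$ given coordinates lie in $[-t,t]$ is at most $2^r(Kt/\sqrt s)^{r/2}$. There are at most $K^n$ vectors $x$.

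Taking $s\ge n/\log n$, $r=|I_0|$ and $t=\sqrt n\exp(-(\log n)^{0.6})$ gives (R1). Taking $s\ge c_1n$, $r=n$ and $t=c_2\sqrt n$, with $c_2$ small in terms of $c_1$, gives the last claim for such $x$. For $s<c_1n$ with $c_1$ small, that claim follows from Lemma \ref{lem:matrix}(b), since part (a) bounds the contribution of the columns in $J$.
\end{proof}

A \emph{possible row of type $a$} is a vector $z$ with $z_i\in\mathcal A_{a\sigma_i}$ for all $i$.

\begin{lemma}\label{lem:span}
W.h.p., for every possible row $z$ of type $a$ and every $x\in\R^n$ with at most $cn$ nonzero entries,
\[
\|z-Z^\top x\|\ge c\min_{\ell\in C_a}\|z-Z_\ell\| .
\]
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. First let $x=e_\ell+x'$ with $\ell\in C_a$ and $\|x'\|\le\eta$, and put $d=z-Z_\ell$. Suppose that $\|d-Z^\top x'\|<\|d\|/2$. Then $\|d\|$ is comparable to $\sqrt n\|x'\|$, so $d$ has at most $K\eta^2n$ nonzero entries. By Lemma \ref{lem:matrix}(a),
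\[
\tfrac12\|d\|^2\le\langle d,Z^\top x'\rangle\le K\big((\mathfrak h(K\eta^2n)+\mathfrak h(cn+1))/n\big)^{1/2}\|d\|^2 .
\]
This is impossible for small $\eta$ and $c$, which settles this case. The case $\|x\|>K_0$, for a large constant $K_0$, follows from Lemma \ref{lem:matrix}(b).

In the remaining case, $\|x\|\le K_0$ and $\|x-e_\ell\|>\eta$ for all $\ell\in C_a$. We claim that there is $\eta'>0$, independent of $n$ and $x$, such that for some community $b$,
\begin{equation}\label{eq:oned}
\E\min\{1,\dist((Z^\top x)_j,\mathcal A_{ab})^2\}\ge\eta',\qquad j\in C_b .
\end{equation}
Otherwise, along a sequence of such vectors, $(Z^\top x)_j$ converges in law for every $b$ to a variable supported on $\mathcal A_{ab}$. If $\|x\|_{\max}\to0$, the limit is a centered Gaussian, possibly zero, which is impossible. So we may assume that the largest coordinate has its index $\ell$ in a fixed community $C_{a'}$ and converges to some $t\ne0$.

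The limit is then $tZ_{\ell j}$ plus an independent centered variable. Since $tZ_{\ell j}$ already takes three values, that variable is zero. Fourth moments are bounded, so the other coordinates of $x$ tend to zero in Euclidean norm. Moreover $t\mathcal A_{a'b}=\mathcal A_{ab}$. Comparing middle points gives $t\sqrt{\xi_{a'}}\mathcal W_{a'b}=\sqrt{\xi_a}\mathcal W_{ab}$ for all $b$. By (H3), $a'=a$ and $t=1$, a contradiction.

By \eqref{eq:oned} and Hoeffding's inequality over the columns, $Z^\top x$ is at distance at least $c'\sqrt n$ from all possible rows of type $a$, except with probability $e^{-c'n}$. Here $c'$ does not depend on $c$. For fixed $\eta''$, the vectors $x$ under consideration have an $\eta''$-net of size $\exp(\mathfrak h(cn)+cn\log(3K_0/\eta''))$. Choose $\eta''$ small, then $c$ small, and use $\|Z\|\le K\sqrt n$ to pass from the net to all $x$.
\end{proof}

For $1\le N\le n^2$ put $\vartheta=\sqrt N/n$ and $L=\log(e/\vartheta)$. There are at most $e^{KNL}$ matrices in $\mathcal D^{n\times n}$ with at most $N$ nonzero entries, and $\sum_Ne^{-NL}\to0$.

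\begin{lemma}\label{lem:cubic}
W.h.p.\ the following holds for all $N$. If $\Phi\in\mathcal D^{n\times n}$ has at most $N$ nonzero entries, at most $\sqrt N$ in each row and column, and $\|\Phi\|\le K\sqrt n$, then
\[
|\langle Z,\Phi\Phi^\top\Phi\rangle|\le K\vartheta^{1/4}\sqrt L\,nN .
\]
\end{lemma}

\begin{proof}
Select each column and each row independently with probability $\kappa=\sqrt\vartheta$. Let $a_j$ and $b_h$ be the selection indicators divided by $\kappa$, and put
\[
\Xi=\sum_{h,j}a_jb_h\Phi_{hj}\,\Phi_{\cdot j}\Phi_{h\cdot} .
\]
Its mean is $\Phi\Phi^\top\Phi$. Expanding in the orthogonal variables $a_j-1$, $b_h-1$ and their products gives
\[
\E\|\Xi-\Phi\Phi^\top\Phi\|_F^2\le K\kappa^{-1}\sqrt N\|\Phi^\top\Phi\|_F^2+K\kappa^{-2}N^2\le K\kappa n^2N .
\]
By Markov's inequality, we can fix for each $\Phi$ a selection that satisfies this bound and contains at most $6\kappa N$ nonzero entries. These entries, marked as lying in a selected row or column or both, determine $\Xi$. So at most $e^{K\kappa NL}$ matrices $\Xi$ arise, each with $\|\Xi\|_F\le Kn\sqrt N$.

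Apply Hoeffding's inequality to $\langle Z,\Xi\rangle$, with a union bound over $\Xi$. Apply it also to $\langle Z,\Phi\Phi^\top\Phi-\Xi\rangle$, with a union bound over $\Phi$. Both quantities are at most $K\sqrt{\kappa L}\,nN$ in absolute value. The failure probabilities sum to $o(1)$ over $N$, because either $6\kappa N<1$ and $\Xi=0$, or $\kappa NL\ge c\log n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rigid}}

Let $Z'$ be a regular counterexample, with $N=N(Z')\ge1$ and $R=Z'^\top Z'-Z^\top Z$. Thus
\begin{equation}\label{eq:counter}
\|R\|_F<n^{-\delta}\sqrt{nN}.
\end{equation}
All estimates below are uniform in $Z'$. Step 1 shows that $N=o(n^2)$, and Steps 2--5 exclude this range.

\medskip\noindent\emph{Step 1: $N=o(n^2)$.}
Let $\eta=1/\log\log n$, and let $F$ consist of the last $\lceil\eta n\rceil$ columns. Given $Z_{\cdot F^c}$, list all restrictions $Z'_{\cdot F^c}$ of regular matrices whose Gram matrix is within $n^{3/2-\delta}$ of that of $Z_{\cdot F^c}$ in Frobenius norm.

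Suppose that two members of the list agree on the columns $I_0$. By (R1), at most $n^{1-\delta}$ of their columns differ in $n/\log n$ or more places. So they differ in at most $2n^2/\log n$ entries. Counting the choices on $I_0$ and then the remaining differences, the list has at most $\exp(Kn^2/\sqrt{\log n})$ members.

Let $\Gamma$ be the pseudo-inverse of $Z_{\cdot F^c}$ after discarding its singular values below $\eta\sqrt n$. The projection $Q=I-Z_{\cdot F^c}\Gamma$ has rank at most $K\eta n$, by Lemma \ref{lem:matrix}(c). To each member of the list attach $S=Z'_{\cdot F^c}\Gamma$, so that $\|S\|\le K/\eta$, and the event
\[
\mathcal E_S=\big\{\dist(SZ_{\cdot F},\mathcal A^{n\times F})^2\le\sqrt\eta\,n|F|\big\},
\]
with the Frobenius distance. Call $S$ rare if $\PP(\mathcal E_S\mid Z_{\cdot F^c})<\exp(-n^2/(\log n)^{1/3})$. By a union bound, w.h.p.\ $\mathcal E_S$ fails for every rare $S$.

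The counterexample gives a member of the list. For a set $J$ of columns, let $\Theta=I_{\cdot J}-I_{\cdot F^c}\Gamma Z_{\cdot J}$. Then $Z\Theta=QZ_{\cdot J}$ and $Z'\Theta=Z'_{\cdot J}-SZ_{\cdot J}$, so
\begin{equation}\label{eq:predict}
\|Z'_{\cdot J}-SZ_{\cdot J}\|_F^2=\|QZ_{\cdot J}\|_F^2+\langle R,\Theta\Theta^\top\rangle\le\|QZ_{\cdot J}\|_F^2+K\eta^{-2}n^{2-\delta}.
\end{equation}
By independence and Markov's inequality, $\|QZ_{\cdot F}\|_F^2\le\frac12\sqrt\eta\,n|F|$ w.h.p. Hence $\mathcal E_S$ occurs, and $S$ is not rare.

Keep this $S$ fixed, and let $V$ be a fresh copy of $Z_{\cdot F}$. By the bounded differences inequality, w.h.p.\ $V$ is within Hamming distance $2n^2/(\log n)^{1/6}$ of the set defining $\mathcal E_S$. Therefore $\dist(SV,\mathcal A^{n\times F})^2\le3\sqrt\eta\,n|F|$ w.h.p. Put $t=\eta^{1/8}$. For all but $o(n)$ rows $h$, some entry $(SV)_{hj}$ is then within $t$ of $\mathcal A$ with probability at least $1/2$.

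For these rows, \eqref{eq:KR} gives $\sum_\ell\min\{S_{h\ell}^2,t^2\}\le Kt^2$. Thus $S_h$ is within $Kt$ of a vector with at most $K$ nonzero entries. Also $\|Z'-SZ\|_F^2\le K\eta n^2$, by \eqref{eq:predict} with $J=[n]$. Lemma \ref{lem:span} now shows that all but $o(n)$ rows of $Z'$ are within $o(\sqrt n)$ of a row of $Z$ from the same community. Rows of $Z'$ are $c\sqrt n$ apart by regularity, so this correspondence is injective. It follows that $N=o(n^2)$.

\medskip
Reorder the rows of $Z'$ so that $\Delta=Z'-Z$ has exactly $N$ nonzero entries. Then $\|\Delta\|_F^2$ is comparable to $N$, and $\|\Delta\|\le K\sqrt n$. We have $\vartheta\to0$ and $n^{-\delta}\le\vartheta^\delta$. Call a row or column of $\Delta$ \emph{heavy} if it has more than $\sqrt N=\vartheta n$ nonzero entries. The set $H$ of heavy rows and the set $J$ of heavy columns have size at most $\vartheta n$. By Lemma \ref{lem:matrix}(a),
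\begin{equation}\label{eq:sub}
\text{submatrices of $Z$ or $Z'$ with at most $\vartheta n$ rows and columns have norm at most $K\sqrt{\vartheta Ln}$.}
\end{equation}

\noindent\emph{Step 2: heavy columns are negligible.}
We have $R_{J^cJ}=(Z_{\cdot J^c})^\top\Delta_{\cdot J}+(\Delta_{\cdot J^c})^\top Z'_{\cdot J}$. The first term has Frobenius norm at least $c\sqrt n\|\Delta_{\cdot J}\|_F$, by Lemma \ref{lem:regular}. The second has Frobenius norm at most $K\sqrt{\vartheta LnN}$, by \eqref{eq:sub} applied to each column of $\Delta_{\cdot J^c}$. So \eqref{eq:counter} gives $\|\Delta_{\cdot J}\|_F\le K\vartheta^c\sqrt N$. We may thus write
\[
\Delta=\Delta^H+\Phi+\Delta',\qquad\|\Delta'\|_F\le K\vartheta^c\sqrt N,
\]
where $\Delta^H$ keeps the heavy rows and $\Phi$ keeps the entries in $H^c\times J^c$.

\medskip\noindent\emph{Step 3: $\|\Delta\Phi^\top\|_F^2\le K\vartheta^cnN$.}
Use the identity
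\[
\|\Delta\Phi^\top\|_F^2=\langle R,\Phi^\top\Phi\rangle-2\langle Z\Phi^\top,(\Delta^H+\Phi+\Delta')\Phi^\top\rangle .
\]
The first term is at most $Kn^{-\delta}nN$. For the term with $\Delta^H$, \eqref{eq:sub} gives $\|Z_{H\cdot}\Phi^\top\|_F\le K\sqrt{\vartheta LnN}$, while $\|\Delta^H\Phi^\top\|_F\le K\sqrt{nN}$. The term with $\Phi$ is bounded by Lemma \ref{lem:cubic}. The term with $\Delta'$ is at most $2\|Z\|\|\Phi\|_F\|\Delta'\|_F\|\Phi\|$.

\medskip\noindent\emph{Step 4: $\|\Phi\|_F^2=o(N)$.}
Split the singular value decomposition as $\Delta=\Delta^++\Delta^-$, where $\Delta^+$ carries the singular values above $\sqrt n/L$. Its rank is at most $KNL^2/n=o(n)$. We claim that w.h.p.\ every counterexample has $\|\Delta^-\|_F^2\le N/\sqrt L$.

To see this, fix a deterministic $\Delta\in\mathcal D^{n\times n}$ with $N$ nonzero entries that violates the bound. Let $Q$ project off the row space of $\Delta^+$. With $R=\Delta^\top Z+Z^\top\Delta+\Delta^\top\Delta$, the matrix $QRQ$ is a constant plus the image of $Z$ under the linear map
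\[
Z\longmapsto(\Delta^-)^\top ZQ+QZ^\top\Delta^- .
\]
This map has operator norm at most $2\sqrt n/L$. Its squared Hilbert--Schmidt norm is $2(\operatorname{rank}Q+1)\|\Delta^-\|_F^2\ge nN/\sqrt L$. By \eqref{eq:ball}, the probability of \eqref{eq:counter} is at most $2\exp(-cNL^{3/2})$. As $L\to\infty$, a union bound over $\Delta$ and $N$ proves the claim. Together with Step 3, it gives
\[
\|\Phi\|_F^2=\langle\Delta,\Phi\rangle\le\|\Delta^-\|_F\|\Phi\|_F+\sqrt{\operatorname{rank}\Delta^+}\,\|\Delta\Phi^\top\|_F\le K(L^{-1/4}+L\vartheta^c)N .
\]

\noindent\emph{Step 5: a better ordering.}
We now know that $\|\Delta_{H^c\cdot}\|_F^2=o(N)$. Hence
\[
\|(Z'_{H\cdot})^\top Z'_{H\cdot}-(Z_{H\cdot})^\top Z_{H\cdot}\|_F^2=o(nN).
\]
Multiply on the right by the projection off the row space of $Z_{H\cdot}$, and apply Lemma \ref{lem:matrix}(b) to the regular matrix $Z'$. The squared distances of the rows $Z'_h$, $h\in H$, to that space sum to $o(N)$. By Lemma \ref{lem:span}, there is a community-preserving map $\iota$, equal to the identity off $H$, with $\sum_h\|Z'_h-Z_{\iota(h)}\|^2=o(N)$.

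Rows of $Z'$ are $c\sqrt n$ apart, so $\iota$ becomes injective after discarding $o(N/n)$ rows. Extend it to an element of $\Sym$. With this ordering, $Z'$ and $Z$ differ in $o(N)$ entries. This contradicts the definition of $N$. \qed

\subsection{Proof of Theorem \ref{thm:rows}}

By \eqref{eq:stein},
\[
\mathcal N:=\hat G-G(A)=P\big(n^2d_0(\hat\Sigma-\Sigma)+Y^\top DY+\Lambda\big)P,
\]
where $\Lambda=n^2(\E\Diag(A^\top\bar\Sigma A)-\Diag(A^\top\Sigma A))$. The entries of $\Lambda$ are $\tO(\sqrt n)$, by bounded differences and Lemma \ref{lem:expand}(a). For the sampling term, use Lemma \ref{lem:sample} with $x=Kn$ and a net for the operator norm, and with $x=K\log n$ for single entries. For the middle term, use Lemma \ref{lem:expand}(a) and (e). Since $P$ and $\bar\Sigma$ have bounded absolute row sums, w.h.p.
\[
\|\mathcal N\|+\|\bar\Sigma Y\mathcal N\|_{\max}=\tO\big(n^{5/2}T^{-1/2}+\sqrt n\big)\le n^{1-c}.
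\]

Let $Y',Z',y'$ correspond to $\hat B$. As $G$ is invariant under $\Sym$, we may assume that $E=Y'-Y$ has exactly $N=N(Z')$ nonzero entries. The matrix $A$ is regular w.h.p., so the minimality of $\hat B$ gives
\[
\|G(\hat B)-G(A)\|_F^2\le2\langle\mathcal N,G(\hat B)-G(A)\rangle=4\langle\bar\Sigma Y\mathcal N,E\rangle+2\langle\mathcal N,E^\top\bar\Sigma E\rangle\le Kn^{1-c}N .
\]
With $R$ and $\Delta$ as above,
\[
G(\hat B)-G(A)=PRP+\tfrac1nP(y'\Psi y'^\top-y\Psi y^\top)P .
\]
By (R2), $\|y'-y\|_F^2+\|\Delta U\|_F^2\le Kn^{0.6}N$. Since $\|y\|,\|y'\|\le Kn$, the last term has squared Frobenius norm at most $Kn^{0.6}N$. To remove the projections, write $RU=Z'^\top\Delta U+\Delta^\top ZU$. Then (R2) gives
\[
\|RU\|_F^2\le\|Z'^\top\Delta U\|_F^2+2\|RU\|_{\max}\sum_{j,a}|(\Delta^\top ZU)_{ja}|\le Kn^{1.7}N,
\]
so $\|R-PRP\|_F^2\le Kn^{0.7}N$. Altogether $\|R\|_F^2\le Kn^{1-c}N$, and Proposition \ref{prop:rigid} forces $N=0$. \qed

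\section{Assigning the rows to the neurons}\label{app:assign}

For $\pi\in\Sym$, let $S$ be the set of points moved by $\pi$, and let $s=|S|$. Write $x^\pi_h=x_{\pi(h)}$ for arrays with $n$ rows, and $\Sigma^\pi_{hj}=\Sigma_{\pi(h)\pi(j)}$. Define
\[
B_\pi=A^\top(\Sigma^\pi-\Sigma)A,\qquad r(\pi)=\|A^\top(m^\pi-m)\|+\|d_0(B_\pi)\|_F .
\]
If $(m',\Sigma')=\mathcal S(\pi A)$, then \eqref{eq:stein} gives
\begin{align*}
m'-m&=A^\top(m'-m)^\pi+A^\top(m^\pi-m),\\
d_0(\Sigma'-\Sigma)&=d_0(A^\top(\Sigma'-\Sigma)^\pi A)+d_0(B_\pi).
\end{align*}
Hence $r(\pi)\le3\|\mathcal S(\pi A)-\mathcal S(A)\|$.

\begin{proposition}\label{prop:sep}
Let $\varepsilon=n^{-\gamma}$ with $1/(2k)<\gamma<1/2$, and let $\delta>0$ be small enough. W.h.p., for all $\pi\in\Sym$:
\begin{itemize}
\item[(a)] if $s\ge n^{1-\delta}$, then $r(\pi)^2\ge cs\,\varepsilon^2n^{-3-8\delta}$;
\item[(b)] if $s<n^{1-\delta}$ and $\gamma>3/(2k)$, then $r(\pi)^2\ge cs\,\varepsilon^2n^{-3}$;
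\item[(c)] if $s<n^{1-\delta}$, then $r(\pi)^2\ge cs\,n^{-4}$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorems \ref{thm:almost}(i) and \ref{thm:exact}(i)]
By Theorem \ref{thm:rows}, w.h.p.\ the second step minimizes over $\{\pi A:\pi\in\Sym\}$. If $\hat A=\pi A$ and $u=\mathcal S(\pi A)-\mathcal S(A)$, then $\|u\|^2\le2\langle u,\widehat{\mathcal S}-\mathcal S(A)\rangle$. At most $n^s$ permutations move $s$ points. Lemma \ref{lem:sample} with $x=3s\log n$ therefore gives, w.h.p.,
\[
r(\pi)^2\le Ks\log n/T .
\]
If $\tau>3+1/k$, choose $\gamma,\delta$ with $2\gamma+8\delta<\tau-3$. Part (a) gives $s<n^{1-\delta}$. If $\tau>4$, part (c) then gives $s=0$. If $k\ge4$ and $\tau>3+3/k$, we can take $\gamma>3/(2k)$, and part (b) gives $s=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sep}]
Let $x$ be the $n\times(k+1)$ matrix with rows $x_h=(f_{\pi(h)}-f_h)L_{\sigma_h}$. We first show that
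\begin{equation}\label{eq:link}
n^2r(\pi)\ge c\|PY^\top x\|_F-\tO(\sqrt s).
\end{equation}
Indeed,
\[
PB_\pi U=\tfrac1nPY^\top\Big(\big((\Sigma U)^\pi-\Sigma U\big)W+\tfrac1n(\Sigma^\pi-\Sigma)YU\Big).
\]
The matrix $\Sigma^\pi-\Sigma=D^\pi-D$ vanishes on $S^c\times S^c$. By Lemma \ref{lem:expand}(a) and (b), the second term in the bracket has Frobenius norm $\tO(\sqrt s/n)$, and the diagonal entries of $B_\pi$ are $\tO(sn^{-5/2})$. Now \eqref{eq:link} follows from $\|U\|\le\sqrt n$, the invertibility of $W$, and Lemma \ref{lem:expand}(d).

\medskip\noindent\emph{Part (a).}
Take $\delta$ with $\gamma+4\delta<1/2$. Call $A$ bad if some $\pi$ with $s\ge n^{1-\delta}$ has $\|PY^\top x\|_F\le\varepsilon n^{1-4\delta}$. By \eqref{eq:link}, it suffices to show that $\PP(A\text{ is bad})\to0$. The obstacle is that $PY^\top$ has small singular values, and its singular vectors depend on the signatures. We remove this dependence by shuffling rows.

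A \emph{cell} is a nonempty set of the form $\{i\in C_a:\lfloor w_i\rfloor=j\}$. Given $A$, let $\omega$ be a uniform permutation preserving all cells. Permuting rows within communities changes neither $y$ nor the conditional law of $A$ given $y$. As the cells depend only on $y$, the matrix $\omega A$ has the law of $A$. We bound the probability that $\omega A$ is bad.

The signatures of $\omega A$ differ from those of $A$ only through $g_i$, which changes by $n^{-1}\sum_hY_{hi}(w_{\omega(h)}-w_h)$. The coefficients in this sum are at most $1$ in absolute value. By \eqref{eq:transfer} below and Hoeffding's inequality, w.h.p.\ all signatures change by $\tO(n^{-1/2})=o(\varepsilon)$.

Let $\mathcal V$ be spanned by the left singular vectors of $YP$ with singular value at most $n^{1/2-2\delta}$. Its dimension is at most $Kn^{1-2\delta}$, by Lemma \ref{lem:matrix}(c). Fix a $1/n$-net of the ball of radius $n^2$ in $\mathcal V^{k+1}$, with at most $\exp(Kn^{1-2\delta}\log n)$ points. This net does not depend on $\omega$.

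Suppose that $\omega A$ is bad, with witness $x$. The matrix with rows $x_{\omega(h)}$ is then within $2\varepsilon n^{1/2-2\delta}$ of a point $v$ of the net. So all but $Kn^{1-4\delta}$ of its rows are within $c\varepsilon$ of those of $v$. Let $\mathcal K_h$ be the cell of $h$, and define $\mathcal B(\mathcal K,z)$ as in Lemma \ref{lem:cloud}. It follows that
\[
\omega(h)\in\mathcal B_h:=\mathcal B(\mathcal K_h,v_hL_{\sigma_h}^{-1})
\]
for at least $t=\lceil n^{1-\delta}/2\rceil$ indices $h$.

Fix $A$ and $v$. The probability that $\omega$ takes prescribed values on a set $I$ is at most $\prod_{h\in I}e/|\mathcal K_h|$. By Lemma \ref{lem:cloud}(a), $\sum_h|\mathcal B_h|/|\mathcal K_h|\le n^{1-c_0}$, where $c_0$ does not depend on $\delta$. The probability of having $t$ such indices is thus at most $(e^2n^{1-c_0}/t)^t$. For $\delta<c_0$ this is eventually at most $e^{-t}$, and a union bound over the net finishes the proof.

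\medskip\noindent\emph{Part (b).}
If $u$ has fewer than $n^{1-\delta}$ nonzero entries, then $\|(I-P)Y^\top u\|=\tO(n^{(1-\delta)/2})\|u\|$ by Lemma \ref{lem:expand}(b). Lemma \ref{lem:matrix}(b) then gives
\begin{equation}\label{eq:rip}
n\|A^\top u\|\ge\|PY^\top u\|\ge c\sqrt n\|u\| .
\end{equation}
By Lemma \ref{lem:cloud}(b), $\|x\|_F\ge c\varepsilon\sqrt s$. Now apply \eqref{eq:link}.

\medskip\noindent\emph{Part (c).}
Let $Q_0$ project off the row space of $A_{S\cdot}$, so that $Q_0B_\pi Q_0=0$. By \eqref{eq:rip}, $\|(I-Q_0)e_i\|^2\le Ks/n$ for every $i$. Writing $B_\pi=(I-Q_0)B_\pi+Q_0B_\pi(I-Q_0)$, we get $\|\Diag B_\pi\|_F^2\le K(s/n)\|B_\pi\|_F^2$. It is therefore enough to bound $\|B_\pi\|_F$ from below.

For $h\in S$, put $h'=\pi(h)$ and $d_h=A_{\cdot h'}-A_{\cdot h}$. For $j\notin S$, \eqref{eq:stein} gives $(\Sigma^\pi-\Sigma)_{hj}=(d_h^\top\Sigma A)_j$. Since $A_{S\cdot}Q_0=0$, inequality \eqref{eq:rip} yields
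\begin{equation}\label{eq:bulk}
\|B_\pi\|_F^2\ge\|B_\pi Q_0\|_F^2\ge\frac cn\sum_{h\in S}\|d_h^\top\Sigma A^2Q_0\|^2 .
\end{equation}
Let $Q$ project off the rows of $A_{S\cdot}$, the vectors $e_h,e_{h'}$, and the columns of $U$ and $y$. Let $Y^\circ$ be $Y$ with columns $h,h'$ set to zero. Then
\[
A^2Q=n^{-2}Y^2Q=n^{-2}(Y^\circ)^2Q .
\]
The first equality holds because $Q$ annihilates $U$ and $y$. The second holds because rows $h,h'$ of both $Q$ and $YQ$ vanish.

The matrix $V=\bar\Sigma(Y^\circ)^2Q$ does not depend on columns $h,h'$ of $A$, so it is independent of $d_h$. On the event of Lemma \ref{lem:matrix}, with $\eta$ a small constant, $\|V\|\le Kn$ and at least $n/2$ singular values of $V$ exceed $cn$. Given any $V$ with these two properties, \eqref{eq:ball} shows that $\|d_h^\top V\|\ge c\sqrt n$ except with probability $2e^{-cn}$. A union bound covers all choices of $S,h,h'$. Replacing $\bar\Sigma$ by $\Sigma$ costs $\|d_h\|\|D\|\|A^2Q\|=\tO(n^{-2})$. Hence each summand in \eqref{eq:bulk} is at least $cn^{-3}$.
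\end{proof}

\section{Lower bounds}\label{app:lower}

\subsection{Proof of Theorems \ref{thm:almost}(ii) and \ref{thm:exact}(ii)}

Choose $\gamma>\max\{0,(\tau-3)/2\}$, with $\gamma<1/(2k)$ for Theorem \ref{thm:almost}(ii) and $\gamma<\min\{1/2,3/(2k)\}$ for Theorem \ref{thm:exact}(ii). Put $\varepsilon=n^{-\gamma}$. Call a transposition $(\ell\ \ell')\in\Sym$ \emph{close} if $\|f_\ell-f_{\ell'}\|\le K\varepsilon$. By Proposition \ref{prop:swap}, w.h.p.\ every close $\pi$ satisfies
\[
\|\PP_A-\PP_{\pi A}\|_{TV}\le\sqrt T\,\mathsf H(\nu_A,\nu_{\pi A})=o(1).
\]

Let $\mathcal T$ be a deterministic set of transpositions, $\mathbf X$ the sample, and $F(A,\mathbf X)$ a bounded nonnegative score. When $\mathcal T$ contains at least $n^c$ close elements, replace $\PP_A$ by the average of $\PP_{\pi A}$ over them. Then enlarge the sum to all of $\mathcal T$, and use that $\pi A$ has the law of $A$. This gives
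\begin{equation}\label{eq:switch}
\E F(A,\mathbf X)\le o(1)+K\PP(\mathcal T\text{ has fewer than }n^c\text{ close elements})+n^{-c}\,\E\sum_{\pi\in\mathcal T}F(\pi A,\mathbf X).
\end{equation}

For Theorem \ref{thm:exact}(ii), let $\mathcal T$ contain all transpositions in $\Sym$. Let $F$ indicate that $\check A=A$ and that the rows of $A$ are distinct; the latter holds w.h.p. The last sum in \eqref{eq:switch} is at most $1$, and Lemma \ref{lem:cloud}(d) concludes.

For Theorem \ref{thm:almost}(ii), fix $\ell$ and let $\mathcal T$ contain the transpositions that move $\ell$. Let $u_\ell$ be a unit vector in the direction of $(\check A-\E A)_\ell$, chosen arbitrarily if this row is zero. Take $F=\langle u_\ell,Y_\ell\rangle^2/n$. The last sum is at most $\|Y\|^2/n$, which has bounded expectation. Averaging over $\ell$ and using Lemma \ref{lem:cloud}(c), we get $\E\sum_\ell\langle u_\ell,Y_\ell\rangle^2=o(n^2)$. The claim follows, since
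\[
n^2\|\check A-A\|_F^2\ge\|Y\|_F^2-\sum_\ell\langle u_\ell,Y_\ell\rangle^2
\quad\text{and}\quad\E\|Y\|_F^2\ge cn^2 .
\]
\qed

\subsection{Proof of Proposition \ref{prop:swap}}

Fix an admissible $A$ satisfying Lemmas \ref{lem:matrix} and \ref{lem:expand}. Expectations and the $L^2$ norm $\|\cdot\|_2$ now refer to the stationary chain $(X_t)_{t\in\mathbb Z}$. Write $\nu=\nu_A$, let $\Ker'$ be the kernel of $\pi A$, and put $\mathfrak d=\|f_\ell-f_{\ell'}\|+n^{-1/2}$. Kernels contract $\mathsf H$, so
\[
\mathsf H(\nu,\nu_{\pi A})\le t\,\mathsf H(\nu,\nu\Ker')+\mathsf H(\nu\Ker'^t,\nu_{\pi A}).
\]
For $t=\lceil K\log n\rceil$ the last term is at most $n^{-2}$. Since $\mathsf H^2$ is at most the $\chi^2$ divergence, it suffices to prove that
\begin{equation}\label{eq:goal}
|(\nu\Ker'-\nu)\varphi|=\tO(\mathfrak d\,n^{-3/2})\qquad\text{whenever }\|\varphi\|_2=1 .
\end{equation}

\noindent\emph{Step 1: smoothing.}
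For a function $\psi$ on $\{0,1\}^n$, let $F_\psi(p)$ be its mean under independent Bernoulli variables with parameters $p$. Thus $\Ker\psi=F_\psi\circ\phi$. Let $\nabla_i\psi$ be the increment of $\psi$ when $x_i$ goes from $0$ to $1$. The ordinary gradient then satisfies $\partial F_\psi(\phi(x))=\Ker\nabla\psi(x)$. Parseval's identity gives
\begin{equation}\label{eq:smooth}
\|\partial^jF_\psi(p)\|_F\le K(\Ker\psi^2(x))^{1/2},\qquad j\le3,
\end{equation}
at $p=\phi(x)$. The bound persists for $\|p-\phi(x)\|_{\max}\le K/n$, because the two product laws then have bounded likelihood ratio. The right side has $L^2$ norm $K\|\psi\|_2$.

Let $x^{10}$ and $x^{01}$ be $x$ with $(x_\ell,x_{\ell'})$ set to $(1,0)$ and $(0,1)$. From now on
\[
\psi(x)=\Ker\varphi(x^{10})-\Ker\varphi(x^{01}),\qquad\psi_t=\Ker^t\psi .
\]
We claim that, for all $t\ge0$,
\begin{equation}\label{eq:psi}
\|\psi_t\|_2\le Kn^{-1/2},\qquad\|P\nabla\psi_t\|_2\le K/n .
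\end{equation}
The first bound follows from \eqref{eq:smooth}, as rows of $A$ have norm at most $Kn^{-1/2}$. For the second, Taylor's formula gives
\[
\nabla\psi_t=A\,\partial F_{\psi_{t-1}}\circ\phi+\text{error}\quad(t\ge1),\qquad
\nabla\psi=A\,(\partial^2F_\varphi\circ\phi)(A_\ell-A_{\ell'})^\top+\text{error}.
\]
Each coordinate of the errors has $L^2$ norm at most $Kn^{-3/2}$, except coordinates $\ell,\ell'$ when $t=0$, where the bound is $K/n$. It remains to use $\|PA\|\le Kn^{-1/2}$.

\medskip\noindent\emph{Step 2: reduction to a linear statistic.}
Let $d=A_{\cdot\ell'}-A_{\cdot\ell}$. The kernel $\Ker'$ exchanges coordinates $\ell,\ell'$ and then applies $\Ker$. As $\psi$ ignores these coordinates, conditional independence gives
\[
(\nu\Ker'-\nu)\varphi=\E[(X_{\ell',1}-X_{\ell,1})\psi(X_1)]=\E[(d\cdot X_0)\psi(X_1)] .
\]
By Lemma \ref{lem:expand}(c), $d\cdot m=m_{\ell'}-m_\ell=\tO(\mathfrak d/n)$. So the term $(d\cdot m)\E\psi$ satisfies the bound in \eqref{eq:goal}. Put $\zeta_t=X_t-\phi(X_{t-1})$. Then $X_0-m=\sum_{t\ge0}(A^\top)^t\zeta_{-t}$, and by stationarity the remaining term is
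\begin{equation}\label{eq:series}
\sum_{t\ge0}\E\big[(A^td\cdot\zeta_0)\,\Ker\psi_t(X_0)\big].
\end{equation}

\noindent\emph{Step 3: one term of the series.}
For $u\in\R^n$, let $u^a=\diag(\one_{C_a})u$ and
\[
[u]=\|U^\top u\|+\frac{\|u\|}{\sqrt n}+\sum_a\Big(|u^a\cdot(m-\bar m)|+\frac1n\|(u^a)^\top YU\|\Big).
\]
We claim that
\begin{equation}\label{eq:term}
|\E[(u\cdot\zeta_0)\Ker\psi_t(X_0)]|=\tO([u]/n).
\end{equation}
Put $p=\phi(X_{-1})$, $z_h=u_hp_h(1-p_h)$ and $z'_h=z_h(1-2X_{h,0})$. Conditioning on $X_{-1}$, the expectation equals $\E\sum_hz_h\nabla_h\Ker\psi_t(X_0)$. Taylor's formula at $\phi(X_0)$ turns this into
\begin{equation}\label{eq:taylor}
\E\langle A^\top z,\partial F_{\psi_t}\rangle+\tfrac12\E\langle A^\top\diag(z')A,\partial^2F_{\psi_t}\rangle+O\Big(n^{-2}\sum_h|u_h|\Big).
\end{equation}
The remainder is $O([u]/n)$.

By Lemmas \ref{lem:expand}(a) and \ref{lem:sample}, $p_h-\bar m_h$ is $\tO(n^{-1/2})$ in $L^4$. Replacing $p_h(1-p_h)$ by $\bar v_h$, and then $X_{h,0}$ by $\bar m_h$, gives
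\[
\|U^\top z\|_2+\|U^\top z'\|_2=\tO(\|u\|+\|U^\top u\|).
\]
Splitting $A=\E A+Y/n$, we deduce that
\begin{equation}\label{eq:z}
\|A^\top z\|_2=\tO([u]),\qquad\big\|\,\|A^\top\diag(z')A\|_F\big\|_2=\tO([u]/\sqrt n).
\end{equation}
We need a better bound on the block averages of $A^\top z$. With an error $\tO(1/n)$ in $L^2$, we have for $h\in C_a$
\[
p_h(1-p_h)(AU)_h\approx\xi_aW_a+\tfrac1n\xi_a(YU)_h+(1-2\bar m_h)(p_h-\bar m_h)W_a .
\]
Also $u^a\cdot(p-\bar m)=u^a\cdot(m-\bar m)+(Au^a)\cdot(X_{-1}-m)$, and $\|Au^a\|\le K[u]$. Summing against $u_h$ gives $\|z^\top AU\|_2=\tO([u])$, that is,
\[
\|(I-P)A^\top z\|_2=\tO([u]/\sqrt n).
\]
By \eqref{eq:smooth} and \eqref{eq:psi}, both derivatives in \eqref{eq:taylor} have $L^2$ norm at most $Kn^{-1/2}$, and $\|P\,\partial F_{\psi_t}\|_2\le K/n$. Split the first inner product according to $P$ and $I-P$. The Cauchy--Schwarz inequality, the last display and \eqref{eq:z} prove \eqref{eq:term}.

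\medskip\noindent\emph{Step 4: summation.}
We have $nd=Y_{\cdot\ell'}-Y_{\cdot\ell}$, so $\|U^\top d\|\le\mathfrak d/\sqrt n$. Lemma \ref{lem:expand}(b) and (c) then give $[d]=\tO(\mathfrak d/\sqrt n)$, as well as $\|y^\top d\|=\tO(1)$. Next,
\[
\|Ad\|\le K(\|d\|+\|U^\top d\|)/\sqrt n=\tO(1/n),
\]
so $\|A^td\|=\tO(2^{-t}/n)$ for $t\ge1$. The same bound holds for all terms of $[A^td]$ but the first, because $\|m-\bar m\|$ and $\|YU\|/n$ are $\tO(1)$. For the first term, use
\[
U^\top A^td=W^\top U^\top A^{t-1}d+\tfrac1ny^\top A^{t-1}d .
\]
The last term is $\tO(2^{-t}/n)$, and $W^\top$ contracts the $\ell^1$ norm by a factor $1/2$. Hence $\sum_t[A^td]=\tO(\mathfrak d/\sqrt n)$. With \eqref{eq:series} and \eqref{eq:term}, this proves \eqref{eq:goal}. \qed

\section{On the distribution of the signatures}\label{app:sign}

\begin{lemma}\label{lem:cloud}
Let $\varepsilon=n^{-\gamma}$ with $0<\gamma<1/2$. For a cell $\mathcal K$ and $z\in\R^{k+1}$, let $\mathcal B(\mathcal K,z)$ be the set of $i\in\mathcal K$ such that $\|f_j-f_i-z\|\le\varepsilon$ for some $j\ne i$ in the same community. The following hold w.h.p., where pairs are always taken within a community.
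\begin{itemize}
\item[(a)] If $\gamma>1/(2k)$, then $\sum_{\mathcal K}\max_z|\mathcal B(\mathcal K,z)|\le n^{1-c_0}$ for some $c_0=c_0(\gamma)>0$.
\item[(b)] If $\gamma>3/(2k)$, no pair of signatures is within distance $\varepsilon$.
\item[(c)] If $\gamma<1/(2k)$, all but $o(n)$ neurons belong to at least $n^c$ pairs within distance $K\varepsilon$.
\item[(d)] If $\gamma<3/(2k)$, at least $n^c$ pairs are within distance $K\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
The vectors $y_i$ are independent and have independent coordinates. The number $w_i$ is a linear combination of these coordinates with positive coefficients. By \eqref{eq:KR}, the probability that $w_i$ lies in a given unit interval is at most $Kn^{-1/2}$. The probability that, in addition, $y_i$ lies in a given ball of radius $K\varepsilon\sqrt n$ is at most $Kn^{-1/2}\varepsilon^{k-1}$.

\medskip\noindent\emph{Conditioning on $y$.}
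Given $y$, the columns of $Y$ are independent and exchangeable within each community, and $w$ is fixed. So the $g_i$ are conditionally independent. W.h.p., $y$ has the following properties.
\begin{itemize}
\item Its entries are $\tO(\sqrt n)$, $\|w\|\le Kn$, and $U^\top w=\tO(n)$.
\item There are $cn$ disjoint pairs $h,h'\in C_1$ with $c\sqrt n\le|w_h-w_{h'}|\le K\sqrt n$.
\item Each $y_i$ takes a value of probability at least $n^{-k-2}$.
\end{itemize}
The second follows from the central limit theorem, and the third from the fact that $y_i$ has $O(n^k)$ possible values. For such $y$ and every set $E$,
\begin{equation}\label{eq:transfer}
\PP(Y_{\cdot i}\in E\mid y)\le n^{k+2}\,\PP(Y_{\cdot i}\in E).
\end{equation}
In particular, $\max_i|g_i|\le\log n$ w.h.p. Also, except with probability $e^{-cn}$, column $i$ has unequal entries on $cn$ of the above pairs.

Condition on the unordered values on each pair, and on all other entries of the column. Then $g_i$ is a constant $\bar g_i$ plus a sum of at least $cn$ independent signs with coefficients of order $n^{-1/2}$. Exchangeability gives $\E[\bar g_i^2\mid y]\le\E[g_i^2\mid y]\le K$. As $\varepsilon\gg n^{-1/2}$, the Berry--Esseen theorem yields
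\begin{equation}\label{eq:fine}
\sup_x\PP(|g_i-x|\le\varepsilon\mid y)\le K\varepsilon,\qquad\inf_{|x|\le K_0}\PP(|g_i-x|\le\varepsilon\mid y)\ge c\varepsilon ,
\end{equation}
for every fixed $K_0$. We work on the event that $y$ is as above and $\max_i|g_i|\le\log n$.

\medskip\noindent\emph{Parts (a) and (b).}
Put $\theta=n^{-1/2}\varepsilon^k$. Suppose that $f_j$ is within $K\varepsilon$ of $z$, or of $f_i+z$. Then $y_j$ is within $K\varepsilon\sqrt n$, and $w_j$ is within $3\log n$, of points determined by $z$ and $y_i$. This has probability $\tO(n^{-1/2}\varepsilon^{k-1})$. Given $y$ and $g_i$, the requirement on $g_j$ has probability at most $K\varepsilon$. The total is $\tO(\theta)$, and these bounds multiply over disjoint sets of neurons. Part (b) follows by a union bound, since there $n^2\theta\le n^{-c}$.

In part (a), $n\theta\le n^{-c}$. A given ball of radius $4\varepsilon$ contains $t$ signatures with probability $\tO((n\theta)^t)$. Taking $t$ a large constant and using a net of centers, every ball of radius $2\varepsilon$ contains boundedly many signatures.

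Now fix $z$ and the index of a cell $\mathcal K$. Consider the pairs $(i,j)$ with $i\in\mathcal K$ and $\|f_j-f_i-z\|\le2\varepsilon$. The expected number of $t$-tuples of disjoint such pairs is $\tO((n^{3/2}\theta)^t)$. For any $\eta>0$, Markov's inequality with $t$ large shows that at most $n^\eta(1+n^{3/2}\theta)$ of them are disjoint, except with probability below any given power of $n$. Each neuron lies in boundedly many pairs. A net in $z$ therefore gives
\[
\max_z|\mathcal B(\mathcal K,z)|\le Kn^\eta(1+n^{3/2}\theta)
\]
for all cells. There are $\tO(\sqrt n)$ cells, so (a) follows for small $\eta$.

\medskip\noindent\emph{Part (c).}
The coordinates $w_i+g_i$ and $y_{ia}/\sqrt n$, $a\ge2$, determine $y_{i1}/\sqrt n$ up to $\tO(n^{-1/2})$. So the signatures are covered by $\tO(\sqrt n\,\varepsilon^{-k})\le n^{1-2c}$ sets of diameter $K\varepsilon$. The pigeonhole principle gives (c).

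\medskip\noindent\emph{Part (d).}
Divide the range of $y_i$ into boxes of width $1$ in $w_i$ and width $\varepsilon\sqrt n$ in $y_{i2},\dots,y_{ik}$. A collection of $B=\tO(\sqrt n\,\varepsilon^{1-k})$ boxes carries mass $1-o(1)$. Boxes of mass at least $1/(4B)$ thus carry mass at least $1/2$.

Reveal the i.i.d.\ vectors $y_i$, $i\in C_1$, one at a time. Pair each with an earlier unpaired one in its box whenever possible. Throughout the second half of this process, w.h.p.\ either $cn$ pairs exist already, or unpaired points occupy $cn$ distinct boxes of mass at least $1/(4B)$. In the latter case, the next point is paired with probability at least $cn/B$. We thus obtain $c\min\{n,n^2/B\}\ge n^{c}/\varepsilon$ disjoint pairs w.h.p.

Given $y$, each pair $(i,j)$ satisfies $|w_i+g_i-w_j-g_j|\le\varepsilon$ with probability at least $c\varepsilon$, by \eqref{eq:fine} and $\E[g_j^2\mid y]\le K$. These events are conditionally independent, which proves (d).
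\end{proof}

\section{Proof of the auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:matrix}]
Part (a) is a union bound in the estimate $\PP(\|Z_{IJ}\|>K(\sqrt{|I|}+\sqrt{|J|}+t))\le2e^{-t^2}$ of \cite[Theorem 4.4.5]{Ve}. For a fixed unit vector $x$, Bernstein's inequality gives $\|Z^\top x\|^2\ge cn$ except with probability $e^{-cn}$. A net of the sparse unit vectors gives (b).

For (c), we may assume $\eta\le1/2$. Delete $\lceil\eta n\rceil$ columns. By \eqref{eq:ball}, w.h.p.\ each remaining column is at distance at least $c\sqrt{\eta n}$ from the span of the others. The inverse squares of these distances and the inverse squares of the singular values have the same sum \cite[Lemma A.4]{TV}, which is thus at most $K/\eta$. Markov's inequality and interlacing conclude.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:expand}]
Part (a) is \cite[Theorems 3.1 and 3.2]{CFIOP}.

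Each entry in (b) is a sum over walks of length $t\le2$ from a fixed vertex, of products of entries of $Y$. In its second moment every edge must occur at least twice, which leaves at most $t$ free vertices. So the $L^2$ norm is $O(n^{t/2})$, and hypercontractivity gives (b). The same count with $t=3$ gives $(Y^\top g)_i=\tO(\sqrt n)$. For directed walks with a free starting point there are at most $t+1$ free vertices. Hence $U^\top w=\tO(n)$ and $U^\top g=\tO(\sqrt n)$. It follows that the entries of $A^\top g$ are $\tO(n^{-1/2})$.

\medskip\noindent\emph{Part (c).}
Let $\mathcal G=(I-A^\top)^{-1}$, whose absolute row sums are at most $2$. By \eqref{eq:stein},
\[
n(m-\bar m)=\mathcal Gw=w+g+\mathcal GA^\top g+\mathcal G(\E A)^\top w .
\]
The vector $b=(I-(\E A)^\top)^{-1}(\E A)^\top w$ is constant on communities, with entries $\tO(1)$. The last term equals $b+\mathcal GY^\top b/n$, which is $b+\tO(n^{-1/2})$ entrywise. This proves (c).

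\medskip\noindent\emph{Removing one column.}
Fix $j$. Let $A^\circ$ be $A$ with column $j$ set to zero, and let $(m^\circ,\Sigma^\circ)=\mathcal S(A^\circ)$. The maps $x\mapsto A^\top x$ and $B\mapsto d_0(A^\top BA)$ contract the max norm by factors $1/2$ and $1/4$. So \eqref{eq:stein} gives, in turn, that all off-diagonal covariances are $O(1/n)$, that $m_h-m_h^\circ=O(1/n)$ for $h\ne j$, and that $\Sigma_{hi}-\Sigma^\circ_{hi}=O(n^{-2})$ for distinct $h,i,j$.

Let $D^\circ$ be $\Sigma^\circ-\bar\Sigma$ with row and column $j$ set to zero, and let $D^\circ=0$ if $A^\circ$ is not admissible. This matrix is independent of $Y_{\cdot j}$. The difference $D-D^\circ$ consists of row and column $j$ of $D$, whose absolute sums are $\tO(n^{-1/2})$, and a matrix of norm $O(1/n)$.

Suppose that $\|u\|\le a$ and $\|u-u^\circ\|\le Ka/\sqrt n$, where $u^\circ$ is a function of $A^\circ$. The preceding bounds and Hoeffding's inequality give
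\[
Y_{\cdot j}^\top Du=Y_{\cdot j}^\top D^\circ u^\circ+\tO(a/\sqrt n)=\tO(a/\sqrt n).
\]
Take for $u$ a column of $YPY^\top$, with $a=Kn$ and $u^\circ$ obtained by setting $Y_{\cdot j}$ to zero. This proves (e). Taking a column of $AU$, with $a=K\sqrt n$, gives $\|Y^\top DAU\|_{\max}=\tO(1)$.

\medskip\noindent\emph{Part (d).}
We have $\bar\Sigma U=U\Gamma$ with $\Gamma=\diag(\xi)+\Psi\diag(\alpha)$. This matrix is invertible, because $\bar\Sigma$ is positive definite. Moreover
\[
\Sigma AU=U\Gamma W+\tfrac1n\bar\Sigma YU+DAU .
\]
Multiply by $A^\top=(\E A)^\top+Y^\top/n$, and use \eqref{eq:stein}, part (b) and the bound just proved. For $i\in C_a$, up to a vector depending only on $a$,
\[
(\Sigma U)_i=(1-2\bar m_i)(m_i-\bar m_i)e_a^\top+\tfrac1ny_i\Gamma W+\tO(1/n).
\]
Together with (c), this gives (d). The matrix $L_a$ is block triangular with diagonal blocks $1$ and $\Gamma W$, and is invertible by (H3).
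\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
We use the notation of Step 1 in the proof of Proposition \ref{prop:swap}. The increment $\nabla_h\Ker\psi(x)$ is an average of $\sum_iA_{hi}F_{\nabla_i\psi}(p)$ over points $p$ with $\|p-\phi(x)\|_{\max}\le K/n$. The corresponding product laws have $\chi^2$ divergence $O(1/n)$ from $\Ker(x,\cdot)$. Hence
\[
|\nabla_h\Ker\psi|\le(1+K/n)\sum_i|A_{hi}|\,\big(\Ker(\nabla_i\psi)^2\big)^{1/2},
\]
and $\|\nabla\Ker\psi\|_2\le\frac12\|\nabla\psi\|_2$ for large $n$. By the martingale decomposition and the Efron--Stein inequality,
\[
\Var\psi=\sum_{t\ge0}\E\Var(\Ker^t\psi(X_1)\mid X_0)\le\sum_{t\ge0}\|\nabla\Ker^t\psi\|_2^2\le2\|\nabla\psi\|_2^2 .
\]
Applied to linear functions, this gives $\|\Sigma\|\le2$. Applied next to quadratic forms, it gives the second variance bound.

Finally,
\[
\hat\Sigma=\frac1T\sum_t(X^{(t)}-m)(X^{(t)}-m)^\top-(\hat m-m)(\hat m-m)^\top .
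\]
Let $\Omega=\{\|\hat m-m\|^2\le T^{-1/2}\}$, so that $\PP_A(\Omega^c)\le n/\sqrt T$ by Markov's inequality. On $\Omega$, the quantity $\langle u,\widehat{\mathcal S}-\mathcal S(A)\rangle$ is within $T^{-1/2}$ of an average of $T$ independent centered variables. These have variance at most $K$ and absolute value at most $Kn$. Bernstein's inequality concludes.
\end{proof}

\end{document}
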